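# The integrality gap of multicommodity flow in highly connected graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a constant factor, how much is lost by requiring a multicommodity flow in a highly connected undirected graph to be integral. For $\lambda$-edge-connected graphs on at most $n$ vertices, with $\log^{40} n\le\lambda<n$, the worst-case max-flow / max-integral-flow ratio is $\Theta(\sqrt{\log n/\log\lambda})$. The upper bound is attained by a randomized polynomial-time algorithm which exceeds no capacity and also applies to maximum edge-disjoint paths. The earlier bound for such graphs, due to Rao and Zhou, was polylogarithmic. For fixed $\eta>0$, the ratio is constant if the connectivity is at least $n^\eta$ or, in an arbitrary graph, if the maximum flow is at least $n^{1+\eta}$. As a consequence, Obata's max-integral-flow / min-multicut ratio $O(1/\sqrt{\epsilon\delta})$, for $\delta$-dense graphs whose multicuts contain at least an $\epsilon$ fraction of the edges, improves to the optimal $O(\log(1/\epsilon\delta))$ whenever $\epsilon\delta\ge n^{\eta-1}$.

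## 1. INTRODUCTION

For one commodity and integer capacities, the maximum flow, the maximum integral flow and the minimum cut coincide [10]. For $k$ commodities, the maximum flow is still within a factor $O(\log k)$ of the minimum multicut [11], but the maximum integral flow can be smaller by a factor $\Omega(k)$, even in a planar graph [12]. It is natural to ask which instances allow integrality at little cost.

Obata [19] gave one answer. If every multicut has at least an $\epsilon$ fraction of the total capacity, then some integral flow is within a factor $O(\epsilon^{-1}\log k)$ of the minimum multicut. In an unweighted graph with at least $\delta n^2$ edges, the factor is $O(1/\sqrt{\epsilon\delta})$. He asked whether the dependence on $\epsilon$ is right.

Such bounds combine two losses, one from cuts to flows and one from flows to integral flows. In this work we determine the second loss as a function of the edge connectivity, once the connectivity exceeds a fixed power of $\log n$.

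Write $\nu^*$ and $\nu$ for the weights of a maximum flow and a maximum integral flow. We prove the following.

**THEOREM 1.** *Let $n\ge3$ and $\lambda$ be integers with $\log^{40}n\le\lambda<n$, and put*
$$g=\sqrt{\log n/\log\lambda}.$$
*Consider undirected graphs on at most $n$ vertices with positive integer capacities and arbitrary demand pairs.*

(i) *If the graph is $\lambda$-edge-connected, then $\nu=\Omega(\nu^*/g)$.*

(ii) *For every graph, $\nu=\Omega((\nu^*-\lambda n)/g)$.*

(iii) *There is a simple $\lambda$-edge-connected instance with unit capacities in which $0<\nu=O(\nu^*/g)$.*

*The flows in (i) and (ii) can be found in randomized polynomial time. All of this remains true if each pair may receive at most one unit of flow, as in the edge-disjoint paths problem.*

The algorithm samples the paths of a fractional flow at a rate $p$. About a $p^2$ fraction of the edges are then wanted by two paths, and we resolve each collision by a detour through unused edges. High connectivity lets us arrange detours of length $L=O(\log n/\log\lambda)$. They should fit as long as $p^2L$ is a small constant, which explains the square root.

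There are two obstacles. First, an edge of a highly connected graph need not lie on a short cycle. We therefore let paths make *jumps*, which are realized at the end inside a reserved subgraph. Second, the detours may fill a constant fraction of the graph, so independently chosen detours would collide with each other. We choose them one at a time, each from a new linear program. Every obstruction to these programs is described by a sparse spanner, and there are few enough spanners for a union bound. The procedures are given in Section 2 and combined in Section 3.

For edge-disjoint paths (EDP) in general graphs, the gap is $\Theta(\sqrt n)$ [5]. Randomized rounding makes it constant when every *edge* has capacity $\Omega(\log n)$ [22]. The closest earlier result is that of Rao and Zhou [23], who obtained a polylogarithmic ratio when every *cut* has capacity $\Omega(\log^5n)$. Theorem 1 needs a larger power of $\log n$, and gives the optimal ratio. Chuzhoy [7] and Chuzhoy and Li [8] obtained polylogarithmic ratios in all graphs with congestion 14 and 2, respectively. For packing copies of a fixed graph, Haxell and Rödl [14] showed that the fractional and integral optima differ by $o(n^2)$.

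We borrow several ideas. Rao and Zhou already split the graph into random subgraphs that preserve its cuts. Covering edges by short cycles appears in [6, 20], and our union bound is a sample compression argument in the sense of [18]. The lower bound combines the planar example of [12] with the device, used in [2], of making all unintended routes long. Applications, including the answer to Obata's question for dense graphs, are in Section 4.

### 1.1 Definitions and notation

An instance consists of a graph $G(V,E)$, capacities $c:E\to\mathbf Z^+$, and a simple graph $K$ of demand pairs. A *flow* assigns weights $w_P\ge0$ to paths joining demand pairs, with total weight at most $c(e)$ through each edge $e$. It is *integral* if the weights are integers. A *multicut* is an edge set meeting all such paths, and $\tau$ is the least capacity of a multicut.

We write $\nabla_H(A)$ for the set of edges of $H$ with exactly one end in $A$, and omit $H$ when $H=G$. The graph is *$\lambda$-edge-connected* if $c(\nabla(A))\ge\lambda$ whenever $\emptyset\ne A\subsetneq V$. Logarithms are to base 2. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

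We use five standard tools. Graphs in (T3)–(T5) are multigraphs with at most $n$ vertices and polynomially many edges.

**(T1)** Let $X_1,X_2,\ldots\in[0,b]$ be revealed in order, and suppose that their conditional expectations given the past always sum to at most $\mu$. Then
$$\Pr\Big[\sum X_j\ge2\mu+bt\Big]\le e^{-t}.$$
This follows from $e^x\le1+2x$ on $[0,1]$ and Markov's inequality. The bound also holds for the number of marked items in a uniform sample without replacement, with $\mu$ its mean [15].

**(T2)** (Finner [9].) Let $f_1,f_2,\ldots$ be nonnegative functions of independent random variables, each variable affecting at most $r$ of the functions. Then $\mathbf E\prod f_j\le\prod(\mathbf Ef_j^r)^{1/r}$.

**(T3)** (Karger [16].) Keep each edge of a $\lambda'$-edge-connected graph independently with probability $r$, where $r\lambda'$ is at least a sufficiently large constant times $\log n$. With probability at least $1-n^{-20}$, every cut has between $1/2$ and $3/2$ times its expected size.

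**(T4)** ([3, 17].) Suppose the demand across every cut is at most $\theta$ times the size of the cut. Then all demands can be routed fractionally, in polynomial time, with load $O(\theta\log n)$ on each edge.

**(T5)** (Räcke [21]; Harrelson, Hildrum and Rao [13].) One can compute in polynomial time a rooted tree $T$ of height $h=O(\log n)$ with leaf set $V$, having the following property. Identify each node with the set of leaves below it. If the demand leaving each node $S$ is at most $|\nabla(S)|$, then all demands can be routed fractionally in $G$ with load at most $\beta=O(\log^3n)$ on each edge.

Call a multigraph $X$ on $V$ *$\theta$-light* if $|\nabla_X(S)|\le\theta|\nabla(S)|$ for every node $S$ of $T$. By (T5), a $\theta$-light multigraph satisfies
$$|\nabla_X(A)|\le\beta\theta\,|\nabla(A)|\qquad\text{for all }A\subseteq V.\tag{1}$$

## 2. THREE ROUTING PROCEDURES

In this section and Section 3.1, $n$ is sufficiently large and $\lambda$ is as in Theorem 1. The graph $G$ is a $\lambda$-edge-connected multigraph with unit capacities, at most $n$ vertices and $m\le n^4$ edges. Fix the tree $T$, and set
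$$\sigma=\lfloor\lambda^{1/40}\rfloor,\qquad q=\sigma^{12},\qquad D=\sigma^{28},\qquad\Delta=2q\sigma^3,$$
$$L=2\left\lceil\frac{5\log n}{\log\sigma}\right\rceil,\qquad p=\frac1{\sqrt{512L}}.$$
Then $p=\Theta(1/g)$, $p\le1/20$ and $L\le2q$. Since $\sigma\ge\log n-1$, we also have
$$\log n=O(\sigma),\quad h=O(\sigma),\quad\beta=O(\sigma^3),\quad1/p=O(\sigma^{1/2}),\quad e^{-\sigma^2}\le n^{-20}.$$

### 2.1 Light demands

The first procedure routes all of a very light set of demands inside a reserved subgraph $R$. We assume that
$$|\nabla_R(A)|\ge\tfrac p2|\nabla(A)|\qquad\text{for all }A\subseteq V.\tag{2}$$

**Reserve Routing:** Let $U$ be the set of edges used so far. While demands remain, color the edges of $R\setminus U$ independently and uniformly with $\sigma^{10}$ colors. In each color class, route $\sigma^{-10}$ units of every remaining demand fractionally, minimizing the maximum load. Pick a remaining demand uniformly at random. Pick one of its paths with probability equal to the path's weight, and route the demand on that path.

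**LEMMA 2.** *If $R$ satisfies (2) and the demand multigraph $X$ is $\sigma^{-10}$-light, then with high probability Reserve Routing joins all pairs of $X$ by edge-disjoint paths in $R$.*

PROOF. Loops of $X$ may be ignored. The leaves are nodes of $T$, so $X$ has at most $m$ edges. For the analysis, stop the process if $U$ ceases to be $(p/4\beta)$-light. Until then, (1) and (2) show that $R\setminus U$ contains at least a $p/4$ fraction of every cut of $G$.

Also stop if some color class fails to contain between $\frac12\sigma^{-10}$ and $\frac32\sigma^{-10}$ of every cut of $R\setminus U$. As $R\setminus U$ has connectivity at least $p\lambda/4$, (T3) bounds the probability that this ever happens by $m\sigma^{10}n^{-20}$.

Before stopping, (1) and (T4) bound the load in each color class by
$$\kappa=O(\beta\sigma^{-10}p^{-1}\log n)=O(\sigma^{-11/2}).$$
The classes are edge-disjoint, so $\kappa$ also bounds the combined load. Fix a node $S$. When $i$ demands remain, the chosen path has at most $\kappa|\nabla(S)|/i$ edges in $\nabla(S)$ in expectation. It is monochromatic, so it never has more than $2\sigma^{-10}|\nabla(S)|$ such edges.

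Apply (T1) with $t=\sigma^2$ to every node. With high probability, $U$ is always $\theta$-light for
$$\theta=2\kappa(1+\ln m)+2\sigma^{-8}=O(\sigma^{-9/2}).$$
This is less than $p/4\beta=\Omega(\sigma^{-7/2})$. Hence, with high probability, the process runs until all demands are routed. □

### 2.2 Blocks and jumps

The *block* $E_S$ of a node $S$ consists of the edges whose ends have lowest common ancestor $S$. The blocks partition $E$, and at most $n$ of them are nonempty.

Each edge has two *ports*, one at each end. Sort the ports of a block by the left-to-right order of the leaves of $T$, breaking ties arbitrarily. Cut the list into *groups* of $D$ consecutive ports; the last group may be smaller.

A *jump* of a block is a pair of its ports. It stands for a demand between the two vertices at which they lie. Each jump will be designated *local* or *long*. A local jump must have both ports in one group, while a long jump is unrestricted.

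**LEMMA 3.** *Suppose that every group contains at most $2D$ ends of local jumps and at most $b$ ends of long jumps. Then the jumps of all blocks together form a multigraph that is $h(2D/\lambda+3b/D)$-light.*

PROOF. Fix a node $S'\ne V$. A jump of $E_S$ can leave $S'$ only if $S$ is one of the at most $h$ proper ancestors of $S'$.

For such an $S$, the ports of $E_S$ lying in $S'$ form an interval of the sorted list. They belong to distinct edges of $\nabla(S')$, since each edge of $E_S$ joins different children of $S$. The interval therefore meets at most $|\nabla(S')|/D+2$ groups, and it splits at most two.

A local jump leaving $S'$ has both ends in a split group, so there are at most $2D$ of these. At most $b(|\nabla(S')|/D+2)$ long jumps leave $S'$. The lemma follows because $|\nabla(S')|\ge\lambda\ge D$. □

Our first use of jumps is to limit the influence of any one path on any one block.

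**Shortening:** Regard a path as a sequence of edges, and process the blocks in any order. Let $e_1,\ldots,e_t$ be the edges of the current block still in the sequence. If $t>2q$, choose $i\in\{1,\ldots,q\}$ uniformly at random. Replace everything strictly between $e_i$ and $e_{t+1-i}$, including earlier jumps, by one long jump from the exit port of $e_i$ to the entry port of $e_{t+1-i}$.

**LEMMA 4.** *The shortened path has the same ends as the original. It has at most $2q$ edges and one jump in each block. Each port of the original path becomes an end of a jump with probability at most $1/q$.*

PROOF. The bounds for a block hold just after it is processed, and later steps add no edge or jump to that block. A port can be chosen only when its own block is processed, and then for at most one value of $i$. □

### 2.3 Detours

Fix a block. Let $B$ be the multigraph whose vertices are the groups of the block, in which each edge of the block joins the groups of its two ports. Add a vertex $*$, and join it to each group by an extra edge called a *spoke*.

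Suppose that some edges of the block are *free*, and that each edge $e$ carries $Z_e\ge0$ *requests*. Write $Z(F)=\sum_{e\in F}Z_e$. A *detour* for a request at $e$ is a path between the ends of $e$ in $B$ that consists of at most $L$ free edges and possibly two spokes. It is empty if $e$ is a loop of $B$.

A detour translates into a route in $G$ between the ends of $e$, made of free edges and jumps. The route starts at one port of $e$ and finishes at the other. Within a group, it moves from the port of arrival to the port of departure by a local jump. A passage through $*$ becomes one long jump, from the port of arrival in the preceding group to the port of departure in the following group.

We now describe the possible obstructions to packing detours. A *test* is a pair $(W,H)$, where $W$ is a nonempty set of groups and $H$ is a set of at most $4\sigma|W|$ edges of the block. Let $B_W$ be obtained from $B$ by identifying all groups outside $W$ with $*$. Define $F(W,H)$ to be the set of edges of the block whose ends in $B_W$ are not joined by a path of at most $L$ edges of $H$.

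The number of tests with $|W|=w$ is at most $(2m)^w(m+1)^{4\sigma w}=e^{O(\sigma^2w)}$. Hence
$$\sum_{(W,H)}e^{-\sigma^3|W|}\le n^{-20}.\tag{3}$$
Call the block *typical* if for every test, with $F=F(W,H)$,
$$Z(F)\le8p^2|F|+\Delta|W|,\qquad|\{e\in F:e\text{ is not free}\}|\le\tfrac14|F|+\Delta|W|.\tag{4}$$

**Detour Packing:** Let $N$ be the number of requests. For $i=N,\ldots,1$, let $A_i$ be the set of free edges not yet used. Find a fractional routing that gives each of the $i$ remaining requests one unit of detours through $A_i$ and the spokes, subject to
$$\text{load}\le\frac i{8N}\ \text{ on each edge of }A_i,\qquad\text{load}\le16\Delta\ \text{ on each spoke}.\tag{5}$$
Fail if there is none. Otherwise pick a remaining request uniformly at random, and serve it by a detour drawn according to its fractional routing.

Problem (5) has a linear programming formulation of polynomial size, using $L+1$ layers of $B$ to count the free edges traversed.

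**LEMMA 5.** *Suppose the block is typical and $N\le n^5$. With probability at least $1-n^{-2}$, Detour Packing serves all requests, using each free edge at most once and each spoke $O(\sigma^{16})$ times.*

PROOF. We may generate the requests in a uniformly random order, drawn in advance and revealed one at a time. Let $Z_i(F)$ count the requests on $F$ among the last $i$ in this order.

In any step, given the past, each edge is used with probability at most $1/8N$. Each step uses at most $L$ edges, and nothing is used after a failure. Apply (T1) with $t=\sigma^3|W|$, and sum over all tests and all $i$ using (3). With probability at least $1-n^{-3}$, every test satisfies
$$Z_i(F)\le\frac{2i}NZ(F)+\Delta|W|\ \text{ for all }i,\qquad|\{e\in F:e\text{ is ever used}\}|\le\tfrac14|F|+\Delta|W|.\tag{6}$$

A spoke is used in step $i$ with conditional probability at most $16\Delta/i$. By (T1), with probability at least $1-n^{-3}$, no spoke is used more than $32\Delta(1+\ln N)+\sigma^2=O(\sigma^{16})$ times.

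It remains to show that (4) and (6) make (5) feasible at every step reached. They give $|F\cap A_i|\ge|F|/2-2\Delta|W|$, and therefore
$$Z_i(F)\le16p^2\frac iN|F|+3\Delta|W|\le32p^2\frac iN|F\cap A_i|+4\Delta|W|.\tag{7}$$

Give each edge $e\in A_i$ a price $y_e\ge0$, and the spoke of each group $a$ a price $z_a\ge0$. Let the *cost* of a remaining request be the price of its cheapest available detour. By linear programming duality, it suffices to show that the total cost is at most
$$\frac i{8N}\sum_ey_e+16\Delta\sum_az_a.\tag{8}$$
For $t>0$ put
$$U_t=\{e\in A_i:y_e>t/2L\},\qquad W_t=\{a:z_a>t/4\}.$$
We claim that the number of remaining requests of cost greater than $t$ is at most
$$32p^2\frac iN|U_t|+4\Delta|W_t|.\tag{9}$$

If $W_t$ is empty, spokes alone serve every request at cost at most $t$. Otherwise, let $H$ be a maximal subset of $A_i\setminus U_t$ with no cycle of length at most $L$ in $B_{W_t}$, counting loops and parallel pairs as cycles. This is the greedy spanner of [1]. A graph on $v$ vertices with girth greater than the even number $L$ has at most $v^{1+2/L}+v$ edges. Here $v=|W_t|+1\le n^5$, so $v^{2/L}\le\sigma$ and $|H|\le4\sigma|W_t|$. Thus $(W_t,H)$ is a test. Put $F=F(W_t,H)$. The maximality of $H$ gives $F\cap A_i\subseteq U_t$.

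Now consider a request at an edge outside $F$. Its ends are joined in $B_{W_t}$ by a simple path of at most $L$ edges of $H$. This path visits $*$ at most once, so it becomes a detour after inserting at most two spokes of groups outside $W_t$. The price of this detour is at most $L\cdot t/2L+2\cdot t/4=t$. Hence every request of cost greater than $t$ lies on $F$, and (9) follows from (7).

Finally, integrate (9) over $t>0$. We have $\int|U_t|\,dt=2L\sum y_e$ and $\int|W_t|\,dt=4\sum z_a$. Since $64Lp^2=1/8$, the total cost is at most (8). □

## 3. FLOW / INTEGRAL FLOW APPROXIMATION RATIOS

### 3.1 Rounding a flow

Let a flow with path weights $w_P$ be given. Capacities are 1, so $w_P\le1$. The *users* of an edge $e$ are the selected shortened paths that contain it, together with the reserve if $e\in R$.

**Round-and-Repair:**

```
shorten every flow path, independently
select each path P independently with probability p·w_P
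put each edge in the reserve R independently with probability p
for each edge e
  if e has no user, declare e free
  else award e to the reserve if e ∈ R, and to any user otherwise
       each other user files one request at e
run Detour Packing in each block
run Reserve Routing on the jumps of the selected paths and detours
```

**THEOREM 6.** *Under the assumptions of Section 2, with high probability Round-and-Repair produces edge-disjoint paths, one for each selected path and with the same ends.*

PROOF. By (T3), $R$ satisfies (2) with high probability.

*Requests are spread out.* Fix a group. Each selected shortened path contains at most $4q$ of its ports, and the expected total over all paths is at most $pD$. By (T1), with high probability every group contains at most $2pD+4q\sigma^2\le D$ ends of requests. In particular, each block has at most $mD\le n^5$ requests.

*Blocks are typical.* Condition on the shortenings. The number $Y_e$ of users of $e$ is a sum of independent indicators with mean $\mu\le2p\le1/10$, and $Z_e=\max(Y_e-1,0)$. Since $\Pr[Y_e\ge j]\le\mu^j/j!$,
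$$\mathbf E\exp(Z_e)\le1+\sum_{j\ge2}\frac{e^{j-1}\mu^j}{j!}\le1+2\mu^2\le\exp(8p^2).$$
Similarly, the indicator $I_e$ of the event that $e$ is not free satisfies
$$\mathbf E\exp(I_e)\le1+2\mu\le\exp(1/4).$$

Within one block, each selection or reserve indicator affects at most $2q$ edges, by Lemma 4. For a fixed subset $F$ of the block, (T2) therefore gives
$$\mathbf E\exp\frac{Z(F)}{2q}\le\exp\frac{8p^2|F|}{2q},\qquad\mathbf E\exp\frac{\sum_{e\in F}I_e}{2q}\le\exp\frac{|F|/4}{2q}.$$
The set $F(W,H)$ is determined by the test and does not depend on any random choice. By Markov's inequality, each inequality in (4) fails with probability at most $e^{-\Delta|W|/2q}=e^{-\sigma^3|W|}$. By (3), all blocks are typical with high probability. The conclusion of Lemma 5 then holds in all blocks with high probability.

*Jumps are light.* Each end of a local jump corresponds to a port of a free edge used by a detour, or to an end of a request. A group therefore contains at most $2D$ ends of local jumps.

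Detours create $O(\sigma^{16})$ ends of long jumps in a group, one for each use of its spoke. By Lemma 4, each selected path creates at most two more, and their expected total is at most $pD/q$. These contributions are independent. By (T1), with high probability they total at most $2pD/q+2\sigma^2=O(\sigma^{16})$ in every group.

Lemma 3 now shows that the jumps are $\theta$-light for
$$\theta=O\big(\sigma(\sigma^{28-40}+\sigma^{16-28})\big)=O(\sigma^{-11}),$$
which is at most $\sigma^{-10}$. By Lemma 2, with high probability they are routed by edge-disjoint paths in $R$.

*Assembly.* In each selected shortened path, replace every edge not awarded to it by the route of the corresponding detour. Then replace every jump by its path in $R$. The edges awarded to paths, the free edges and the reserve edges form three disjoint sets, and no edge of any of them is used twice. We obtain edge-disjoint walks with the required ends, and these contain the required paths. □

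### 3.2 Proof of Theorem 1

**Part (i).** We may assume that $\nu^*>0$. Compute a maximum flow supported on at most $n^2$ paths, as a basic solution is. If $\nu^*\ge2n^2$, rounding the weights down loses at most half of the flow.

Otherwise, reduce all capacities exceeding $2n^2$ to $2n^2$. This preserves $\nu^*$ and $\lambda$-edge-connectivity. Replace each edge by parallel edges of unit capacity, at most $n^4$ in all. If $n$ is bounded, a single path suffices. If not, apply Theorem 6 to a maximum flow in this multigraph.

The number of selected paths is a sum of independent indicators with mean $p\nu^*$. In the EDP version we keep only one path per pair. A pair with flow $x\le1$ is then served with probability at least $1-e^{-px}\ge px/2$, independently of the other pairs.

In either version the count has mean $\mu\ge p\nu^*/2$ and variance at most $\mu$. If $\mu<8$, a single path again suffices. Otherwise Chebyshev's inequality shows that the count is at least $\mu/2$ with probability at least $1/2$. So with probability at least $1/2-o(1)$ we obtain an integral flow of weight at least $p\nu^*/4=\Omega(\nu^*/g)$. Repetition reduces the probability of failure.

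**Part (ii).** While some component has a cut of capacity less than $\lambda$, delete that cut. This happens fewer than $n$ times, so flow of weight at least $\nu^*-\lambda n$ survives. Apply (i) to each remaining component with at least two vertices.

**Part (iii).** If $g<4$, take the complete graph with one demand pair. Otherwise put $s=\lfloor g/2\rfloor$, $t=s^2+s$ and $\ell=2s^2$.

We start from a version of the planar example of [12]. Draw $s$ pairwise crossing chords of a disk in general position, and make the ends of each chord a demand pair. Split each crossing into two adjacent vertices of degree three, keeping the drawing planar, so that both chords traverse the new edge. The resulting graph $\Gamma$ is connected and has $t$ vertices and at most $\ell$ edges.

Half a unit on each chord is a flow of weight $s/2$ in $\Gamma$. On the other hand, any two demand paths share an edge. For the same pair this holds because terminals are leaves. For different pairs, planarity forces a common internal vertex, and that vertex has degree three.

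Next choose $2\lambda n$ independent uniformly random $t$-subsets of $n$ points. A *$j$-cycle* is a cycle of length $2j$ in the incidence graph of points and sets. The expected number of $j$-cycles is at most
$$n^j(2\lambda n)^j(t^2/n^2)^j=(2\lambda t^2)^j.$$
We have $2t^2\le\log^2n\le\lambda$, so $(2\lambda t^2)^\ell\le\lambda^{4s^2}\le n$. Some outcome therefore has at most $2n$ cycles with $j\le\ell$. Delete one set from each of them. At least $\lambda n$ sets remain.

Let $V$ be a minimal set of at least two points that contains at least $\lambda(|V|-1)$ of the remaining sets. Let $M$ be the number of sets it contains. By minimality, each nonempty $A\subsetneq V$ contains at most $\lambda(|A|-1)$ sets. Hence every bipartition of $V$ is crossed by at least $\lambda$ of the $M$ sets.

Place a copy of $\Gamma$, with its demand pairs, on each of these $M$ sets. The union is $\lambda$-edge-connected. It is simple because there are no 2-cycles. It has $\nu^*\ge Ms/2$, using only half a unit per pair.

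Suppose a path joins a demand pair of a copy $Q$ and uses an edge outside $Q$. It contains a subpath with distinct ends in $Q$ and no edge of $Q$. If this subpath has $r$ edges, then there is a $j$-cycle with $j\le r+1$, so $r\ge\ell$. The graph has at most $M\ell$ edges, so an integral flow contains at most $M$ such paths. Every other path stays inside its own copy, and there is at most one of these per copy. Thus $\nu\le2M$ and $\nu^*/\nu\ge s/4=\Omega(g)$. □

## 4. SOME APPLICATIONS

In this section $\eta>0$ is fixed, implied constants may depend on $\eta$, and $n$ is the number of vertices.

### 4.1 Constant-factor approximation algorithms

**COROLLARY 7.** *Maximum integral flow and EDP have constant integrality gap, and randomized polynomial-time constant-factor approximation algorithms, on undirected instances that are $n^\eta$-edge-connected or have $\nu^*\ge n^{1+\eta}$.*

PROOF. We may assume that $\eta<1$. For large $n$, apply Theorem 1(i) or (ii) with $\lambda=\lceil n^{\eta/2}\rceil$, so that $g\le\sqrt{2/\eta}$. For bounded $n$, round a basic solution down or use a single path. □

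### 4.2 Multicuts in dense graphs

By Corollary 7, only the loss from cuts to fractional flows remains in a dense instance. We bound it using the random partition of Calinescu, Karloff and Rabani [4].

**LEMMA 8.** *Let $G$ be simple with unit capacities, and suppose that every multicut has at least $\tau_0>0$ edges. Let $y\ge0$ be edge lengths of total at most $f\le n^2/2$, under which all demand pairs are at distance at least 1. Then $f=\Omega(\tau_0/\log(n^2/\tau_0))$.*

PROOF. All distances are measured by $y$ in $G$. Delete the at most $20f$ edges of length at least $1/20$. Call a vertex *heavy* if it still has at least $f/n$ neighbors. Choose a maximal set of heavy *centers* at pairwise distance at least $1/10$. Their remaining neighborhoods are disjoint, so there are at most $n^2/f$ centers. Now delete the at most $f$ remaining edges at vertices that are not heavy.

Order the centers randomly and choose $r\in[1/5,2/5]$ uniformly. Assign each heavy vertex to the first center within distance $r$; one exists by maximality. The parts have diameter less than 1. The edges between parts, together with the deleted edges, therefore form a multicut.

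For a remaining edge $e$, rank the centers by distance to the nearer end of $e$. The $j$th center is the first to reach $e$, and reaches only one of its ends, with probability at most $5y_e/j$. Hence
$$\tau_0\le21f+5f(1+\ln(n^2/f)).$$
So $\rho=\tau_0/f$ satisfies $\rho=O(\log\rho+\log(n^2/\tau_0))$. Since $\tau_0\le n^2/2$, this gives $\rho=O(\log(n^2/\tau_0))$. □

**COROLLARY 9.** *If $G$ is simple with unit capacities and $\tau\ge n^{1+\eta}$, then*
$$\tau/\nu=O(\log(n^2/\tau)).$$
*In particular, suppose $G$ has at least $\delta n^2$ edges, every multicut contains at least an $\epsilon$ fraction of them, and $\epsilon\delta\ge n^{\eta-1}$. Then $\tau/\nu=O(\log(1/\epsilon\delta))$.*

PROOF. Linear programming duality supplies lengths as in Lemma 8 with $f=\nu^*$. Thus $\nu^*=\Omega(\tau/\log(n^2/\tau))$, which is at least $n^{1+\eta/2}$ for large $n$. Apply Corollary 7. For bounded $n$ the claim is trivial. □

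### 4.3 Packing odd cycles

Obata observed that a graph needing $\epsilon n^2$ edge deletions to become bipartite has $\Omega(\epsilon^{3/2}n^2)$ edge-disjoint odd cycles. His reduction to flows now gives the following.

**COROLLARY 10.** *Let $b$ be the least number of edge deletions that make a simple graph $G$ bipartite. If $b\ge n^{1+\eta}$, then $G$ has $\Omega(b/\log(n^2/b))$ edge-disjoint odd cycles.*

PROOF. As in [19, Lemma 12], let $G_1$ consist of the edges of a maximum cut, and let the other $b$ edges be the demand pairs $K$. Maximality gives $|\nabla_K(A)|\le|\nabla_{G_1}(A)|$ for all $A$. Summing over the components left by an edge deletion shows that separating any $j$ of the pairs in $G_1$ takes at least $j$ edges.

Consider the EDP relaxation in $G_1$, with value $\nu^*$. Its dual gives nonnegative edge lengths $y$ and pair variables $z$, of total $\nu^*$, with $d_y(u,v)+z_{uv}\ge1$ for each pair. If $\nu^*<b/4$, at least $b/2$ pairs have $z_{uv}\le1/2$, and Lemma 8 applies to these pairs with lengths $2y$. In either case $\nu^*=\Omega(b/\log(n^2/b))$.

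By Corollary 7, $\Omega(\nu^*)$ distinct pairs are joined by edge-disjoint paths in $G_1$. Each path has even length and forms an odd cycle with its demand edge. □

## 5. OTHER COMMENTS

The logarithm in Corollary 9 is necessary. The expander instance of [11] has $N$ vertices, $O(N)$ edges, minimum multicut $\Omega(N)$, and all demand pairs at distance $\Omega(\log N)$. Replace each vertex by $t$ copies, with $t$ large, and replace each edge and each demand by a complete bipartite graph. A multicut of the new instance restricts to a multicut of the old one on any choice of one copy per vertex. Averaging over these choices gives $\tau=\Theta(Nt^2)$. The distance bound gives $\nu^*=O(Nt^2/\log N)$. The ratio is thus $\Omega(\log N)=\Omega(\log(n^2/\tau))$. Adding a disjoint clique on $Nt$ vertices makes $\delta$ constant and $\epsilon=\Theta(1/N)$, so the dependence on $\epsilon$ is itself optimal.

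We have not optimized the exponent 40, and Theorem 1 says nothing about smaller connectivity. It would be interesting to know whether a sufficiently large constant connectivity already gives a gap of $O(\sqrt{\log n})$. Also, Theorem 1(iii) limits only those algorithms that are measured against the fractional flow. We do not prove a matching hardness of approximation.

## 6. REFERENCES

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

[2] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30, 2010.

[3] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27, 1998.

[4] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34, 2005.

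[5] C. Chekuri, S. Khanna, and F. B. Shepherd. An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow. *Theory of Computing*, 2, 2006.

[6] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In *IEEE Symposium on Foundations of Computer Science*, 2018.

[7] J. Chuzhoy. Routing in undirected graphs with constant congestion. *SIAM Journal on Computing*, 45, 2016.

[8] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *Journal of the ACM*, 63, 2016.

[9] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

[10] L. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 8, 1956.

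[11] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25, 1996.

[12] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18, 1997.

[13] C. Harrelson, K. Hildrum, and S. Rao. A polynomial-time tree decomposition to minimize congestion. In *ACM Symposium on Parallelism in Algorithms and Architectures*, 2003.

[14] P. E. Haxell and V. Rödl. Integer and fractional packings in dense graphs. *Combinatorica*, 21, 2001.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[16] D. R. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 24, 1999.

[17] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

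[18] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[19] K. Obata. Approximate max-integral-flow/min-multicut theorems. In *ACM Symposium on Theory of Computing*, 2004.

[20] M. Parter and E. Yogev. Low congestion cycle covers and their applications. In *ACM-SIAM Symposium on Discrete Algorithms*, 2019.

[21] H. Räcke. Minimizing congestion in general networks. In *IEEE Symposium on Foundations of Computer Science*, 2002.

[22] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

[23] S. Rao and S. Zhou. Edge disjoint paths in moderately connected graphs. *SIAM Journal on Computing*, 39, 2010.
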